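# Extendability of Causal Graphical Models: A Short Proof via Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wienöbst, Bannach, and Liśkiewicz proved in 2021 that a consistent DAG extension of a partially directed acyclic graph (PDAG) can be found, or shown not to exist, in time $O(dm)\subseteq O(n^3)$. Here $d$ is the degeneracy of the skeleton. Their proof uses a dynamic graph structure with neighborhood counters, which is built along a degeneracy ordering. We give a simpler proof, in which the graph is never modified and each vertex keeps two indices into its array of neighbors. The running time follows from one observation: the neighbors that the algorithm compares successfully with a given array entry form a clique. This yields the stronger bound $O(\kappa m)$, where $\kappa\le d+1$ is the clique number of the skeleton. We also shorten the reduction behind the matching conditional lower bound.

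## 1 INTRODUCTION

Observational data usually determine only some of the edge directions of a causal directed acyclic graph (DAG). Learning algorithms therefore work with partially directed graphs, and they often have to direct the remaining edges without creating a cycle or a new v-structure [Verma and Pearl, 1992, Chickering, 2002]. A DAG obtained in this way is called a consistent extension.

Dor and Tarsi [1992] showed that this problem can be solved greedily, by repeatedly removing a *potential-sink*: a vertex toward which all remaining incident edges may be directed. Searching for each one from scratch takes total time $O(n^4)$ on graphs with $n$ vertices. The main theorem of Wienöbst et al. [2021, Theorem 4.6] lowers this to $O(dm)$ for graphs with $m$ edges and degeneracy $d$. They also prove that cubic time is essentially optimal for combinatorial algorithms under the Strong Triangle Conjecture.

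Their algorithm maintains two counts of adjacent pairs in every neighborhood, under insertions and deletions of edges. This first gives $O(\Delta m)$ for maximum degree $\Delta$. To reach $O(dm)$, they compute a degeneracy ordering, insert the edges along it, and refine the analysis of the deletions. The simplest alternative that we know is due to Luttermann et al. [2023, Sec. 3.2]. It stores the pairs of neighbors that prevent a vertex from being a potential-sink and deletes them as vertices disappear. It is shown to run in time $O(n^3)$, which does not recover the bound $O(dm)$.

This paper makes two contributions.

- We prove the main theorem of Wienöbst et al. without neighborhood counters, stored sets of pairs, edge updates, or a degeneracy ordering. The same proof gives time $O(\kappa m)$, where $\kappa\le d+1$ is the size of a largest clique (Theorem 4.1).
- We replace their reduction from triangle detection, which passes through tripartite graphs, by a direct one (Theorem 3.1).

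Table 1 compares the algorithms.

*Table 1: Algorithms for the extension problem. All of them remove potential-sinks greedily.*

| Source | Time | Information kept for each vertex |
|---|---|---|
| Dor and Tarsi [1992] | $O(n^4)$ | current neighbors |
| Wienöbst et al. [2021] | $O(dm)$ | current neighbors, degrees, two counts of adjacent pairs |
| Luttermann et al. [2023] | $O(n^3)$ | current neighbors, set of violating pairs |
| Theorem 4.1 | $O(\kappa m)$ | fixed array of neighbors, two indices |

Our algorithm interrupts the potential-sink test at the first violation and later resumes it from there. This idea is not new. Luttermann et al. suggest it in a remark on an implementation with linked lists, without deriving a better bound, and it is standard in constraint propagation [Bessière, 1994]. In another setting, Balmaseda et al. [2024] scan pairs of neighbors in shrinking lists and charge the work to triangles. Wienöbst et al. already use cliques to bound the cost of removing a vertex once it is a potential-sink. The new step here is Lemma 4.3. It shows that, with the right scanning order, cliques bound the cost of *all* tests, even if removed vertices are left in the arrays.

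Sec. 2 fixes notation and proves the criterion of Dor and Tarsi. Sec. 3 gives the reduction. Sec. 4, which does not depend on Sec. 3, proves the main theorem.

## 2 PRELIMINARIES

A *partially directed graph* $G=(V,E,A)$ has undirected edges $E$ and arcs $A$. It has no loops and at most one edge or arc between any two vertices. It is a *PDAG* if its arcs form no directed cycle. Its *skeleton* is the undirected graph obtained by forgetting all directions. Adjacency, neighbors, cliques, and the degree $\Delta(v)$ refer to the skeleton. If $x\to y$ is an arc, then $x$ is a *parent* of $y$ and $y$ is a *child* of $x$. We write $n=|V|$ and $m=|E|+|A|$. Like Wienöbst et al., we assume that $G$ is connected and has an edge. Otherwise, an additive $O(n)$ enters the time bounds.

Let $\kappa$ be the size of a largest clique. The *degeneracy* $d$ is the least number such that, in some ordering of $V$, every vertex has at most $d$ earlier neighbors. The last vertex of a largest clique has at least $\kappa-1$ earlier neighbors, so $\kappa\le d+1$.

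A *v-structure* is a triple $x\to v\leftarrow y$ with $x$ and $y$ distinct and nonadjacent. A *consistent extension* of $G$ is an acyclic orientation of the skeleton that contains $A$ and has the same v-structures as $G$. If one exists, $G$ is *extendable*.

**Problem 2.1.** EXT

*Instance:* A partially directed graph $G$, given by adjacency lists.
*Result:* A consistent extension of $G$, or $\bot$ if there is none.

**Definition 2.2.** An *obstacle* of a vertex $v$ is a set consisting of either

1. one child of $v$, or
2. two nonadjacent neighbors of $v$ that are not both parents of $v$.

Obstacles always refer to the input graph $G$. A vertex $v\in S\subseteq V$ is a potential-sink of the subgraph induced by $S$ exactly when $S$ contains no obstacle of $v$. The criterion of Dor and Tarsi then takes the following form.

**Observation 2.3** (after Dor and Tarsi [1992])**.**

*(i) An acyclic orientation $D$ of the skeleton is a consistent extension if, and only if, no vertex $v$ has an obstacle among its parents in $D$.*

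*(ii) If every vertex of a nonempty set $S$ has an obstacle contained in $S$, then $G$ is not extendable.*

*Proof.* (i) An obstacle of the first kind among the $D$-parents of $v$ is precisely an arc of $G$ that leaves $v$ and is reversed in $D$. Suppose that no arc is reversed. Then $D$ retains all v-structures of $G$, and an obstacle of the second kind among the $D$-parents of $v$ is precisely a new v-structure at $v$.

(ii) In any acyclic orientation $D$, some $v\in S$ has no child in $S$. All its neighbors in $S$ are then its $D$-parents, and they include an obstacle of $v$. Now apply (i). □

## 3 A DIRECT REDUCTION FROM TRIANGLE DETECTION

The next statement is Theorem 3.3 of Wienöbst et al. [2021]. Like their proof, ours turns edges into non-edges. Complementing a graph and attaching new vertices to it is also a familiar device in reductions for undirected graph problems; compare Kratsch and Spinrad [2006].

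**Theorem 3.1.** *Given an undirected graph $H$ on $N$ vertices, one can construct in time $O(N^2)$ a PDAG on $2N+1$ vertices that is extendable if, and only if, $H$ has no triangle.*

*Proof.* Take the vertices $1,\dots,N$ of $H$ and a copy $u'$ of each vertex $u$. For each pair $u<w$, add the undirected edges $u-w'$ and $w-u'$ if $u$ and $w$ are adjacent in $H$, and add the arc $u\to w$ otherwise. To make the graph connected, add one more vertex with arcs to all others. The result $G$ is a PDAG.

If $H$ has a triangle $a,b,c$, then
$$a-b'-c-a'-b-c'-a$$
is an induced undirected cycle of $G$. Each of its vertices has its two cycle neighbors as an obstacle, so $G$ is not extendable by Observation 2.3(ii).

If $H$ has no triangle, direct all undirected edges toward the copies. The copies become sinks, so no cycle arises. Any two $H$-neighbors of $u$ are nonadjacent in $H$, hence adjacent in $G$. The parents of $u'$ thus form a clique, and no new v-structure arises. □

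The Strong Triangle Conjecture asserts, in particular, that no combinatorial algorithm detects triangles in time $O(N^{3-\varepsilon})$ for any $\varepsilon>0$. By Theorem 3.1, it also excludes combinatorial algorithms for EXT that run in time $O(n^{3-\varepsilon})$.

## 4 EXTENDING GRAPHS WITH ONE SCAN PER VERTEX

We now prove the main theorem.

**Theorem 4.1.** *There is a deterministic algorithm that solves* EXT *in time $O(\kappa m)$. In particular, it runs in time $O(dm)$ and in time $O(n^3)$.*

Each vertex $v$ stores its neighbors in a fixed array $x_1,\dots,x_{\Delta(v)}$, with the parents last. Let $x_1,\dots,x_k$ be the neighbors that are not parents. Every obstacle of $v$ then has the form
$$\{x_i,x_j\}\qquad\text{with } 1\le i\le k \text{ and } i\le j\le \Delta(v),$$
where $i=j$ for an obstacle of the first kind. We call each index pair $(i,j)$ in this range a *cell*, with *row* $i$ and *column* $j$. The cells are not stored. The vertex $v$ keeps only a *cursor* $(i,j)$, which starts at $(1,1)$, runs through the cells row by row, and is **never reset**.

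**Algorithm 1.** The set $S$ holds the vertices not yet removed. In `Scan(v)`, the symbols $x,k,i,j$ denote the data of $v$.

```
Extend(G):
 1  S := V;  W := a stack containing every vertex once
 2  while W is not empty:
 3      pop v from W
 4      if v ∈ S and Scan(v):  remove v from S; push its neighbors onto W
 5  if S ≠ ∅:  return ⊥
 6  return the skeleton, each edge directed toward the endpoint removed first

Scan(v):
 7  while i ≤ k:
 8      if x_i ∉ S or j > Δ(v):                              i := i+1; j := i
 9      else if x_j ∉ S or {x_i, x_j} is no obstacle of v:   j := j+1
10      else return false
11  return true
```

**Lemma 4.2.** *A call* `Scan(v)` *returns true if, and only if, $S$ contains no obstacle of $v$.*

*Proof.* In line 10, the set $\{x_i,x_j\}$ is an obstacle contained in $S$. Conversely, the cursor leaves or skips a cell only if its set is not an obstacle contained in $S$. This remains so, because $S$ only shrinks. In line 11, the cursor is beyond all cells. □

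A vertex may have quadratically many cells, and its cursor may step over the same removed neighbor in several rows. The next lemma bounds the total work.

**Lemma 4.3.** *During the whole algorithm, the cursor of $v$ moves at most $\kappa\,\Delta(v)$ times.*

*Proof.* Line 8 moves the cursor at most $k\le\Delta(v)$ times. Say that the cursor *passes* the cell $(i,j)$ when line 9 moves it from $(i,j)$ to $(i,j+1)$. Fix a column $j$. We claim that
$$K=\{\,x_i \mid \text{the cursor passes } (i,j)\,\}$$
is a clique.

Let $x_a,x_b\in K$ with $a<b$, so that $a<b\le j$. The cursor enters row $a$ at $(a,a)$ and advances one cell at a time. Since it passes $(a,j)$, it also passes $(a,b)$. At that moment $x_b\in S$, because the cursor later passes $(b,j)$, which line 8 allows only if $x_b$ is still in $S$. By line 9, the set $\{x_a,x_b\}$ is therefore not an obstacle. As $x_a$ is not a parent of $v$, the vertices $x_a$ and $x_b$ are adjacent. This proves the claim.

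Since $K\cup\{v\}$ is a clique as well, we have $|K|\le\kappa-1$. Summing over the columns, line 9 moves the cursor at most $(\kappa-1)\Delta(v)$ times. □

*Proof of Theorem 4.1.* Suppose that the algorithm ends with $S=\emptyset$. The output is acyclic, since every arc points to the endpoint removed earlier. The parents of $v$ in the output are the neighbors that were in $S$ when $v$ was removed. By Lemma 4.2, they include no obstacle of $v$. By Observation 2.3(i), the output is a consistent extension.

Suppose instead that it ends with $S\ne\emptyset$, and let $v\in S$. This vertex was pushed at the start and after every removal of a neighbor. Hence no neighbor was removed after the last call `Scan(v)`. That call returned false, and the obstacle it found is still contained in $S$. By Observation 2.3(ii), the answer $\bot$ is correct.

There are at most $n+2m$ pushes, and hence at most that many calls of `Scan`. By Lemma 4.3, there are at most $\sum_v\kappa\,\Delta(v)=2\kappa m$ cursor moves. Building the arrays and writing the output take time $O(n+m)$.

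It remains to perform each test in constant time. We store $S$ as a bit array and keep the edge type with each array entry. For adjacency we use an $n\times n$ table $M$, as Wienöbst et al. do: for each neighbor $y$ of $x$, the entry $M[x,y]$ is the position of $y$ in the array of $x$. The other entries need no initialization, since $x$ and $y$ are adjacent exactly when $M[x,y]$ is a valid position in that array and this position holds $y$ [Aho et al., 1974, Exercise 2.12]. The table is thus prepared in time $O(m)$.

The total time is $O(\kappa m)$. The other two bounds follow from $\kappa\le d+1$ and $\kappa\le n$. □

The algorithm needs to know neither $\kappa$ nor $d$. Table 2 compares the two bounds on some classes of skeletons.

*Table 2: Worst-case guarantees by class of the skeleton.*

| Skeleton | From $O(dm)$ | From $O(\kappa m)$ |
|---|---|---|
| arbitrary | $O(nm)$ | $O(nm)$ |
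| planar | $O(m)$ | $O(m)$ |
| treewidth $t$ | $O(tm)$ | $O(tm)$ |
| bounded clique size, with $m=\Theta(n^2)$ | $O(n^3)$ | $O(n^2)$ |

## 5 CONCLUSIONS

The greedy method of Dor and Tarsi attains the bound of Wienöbst, Bannach, and Liśkiewicz after two changes. A vertex is tested again only when it loses a neighbor, and each test continues where the previous one stopped. A single clique argument bounds the cost of all tests. It also replaces the degeneracy by the clique number, so the extension problem is solvable in linear time on every class of skeletons with bounded clique size. Under the Strong Triangle Conjecture, Theorem 3.1 shows that no combinatorial algorithm can improve the factor $\kappa$ to $\kappa^{1-\varepsilon}$ for any $\varepsilon>0$.
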